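\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vM}{\boldsymbol{M}}
\newcommand{\vT}{\boldsymbol{T}}
\newcommand{\vV}{\boldsymbol{V}}
\newcommand{\vX}{\boldsymbol{X}}
\newcommand{\vY}{\boldsymbol{Y}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vSigma}{\boldsymbol{\Sigma}}
\newcommand{\vell}{\boldsymbol{\ell}}
\newcommand{\vnull}{\boldsymbol{0}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\Large\bf A short proof of the limit theorem for quadratic forms\\ in high-dimensional split-plot designs}
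\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Tests in high-dimensional split-plot designs are often based on a standardized quadratic form. By the main theorem of Sattler and Pauly (2022), this form converges to a weighted sum of centred $\chi^2_1$ variables plus a normal variable exactly when the standardized eigenvalues converge to the weights. We prove the theorem in less than a page, from the method of moments and an elementary two-sided bound for power sums. Normal, $\chi^2$-type and mixed limits are treated together, with finitely or infinitely many nonzero weights. We also give short proofs of the companion theorems on estimated traces and on the Pearson approximation. They require no relation between the sample sizes and the number of groups.
\end{abstract}

\noindent\textbf{Keywords:} High-dimensional data, quadratic forms, split-plot designs, method of moments.

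\section{Motivation and Introduction}\label{int}

When subjects from several groups are measured many times, the dimension of the data can exceed the sample sizes, and empirical covariance matrices cannot be inverted. One then tests hypotheses about the means with a quadratic form that is only centred and scaled. Its limit need not be normal, because a few eigenvalues may carry a fixed share of the variance. \citet{pEB} studied this for one group, and \citet{sp2018} and \citet{sattler2021} for a possibly growing number of groups. \citet{sp2022} allow each group its own dimension. Their Theorem~3.1, on which their tests rest, characterizes the limit through the standardized eigenvalues. This theorem is our subject.

\citet{sp2022} print no proof of it, but the same statement for equal dimensions appears in \citet{sattler2021}. The proof in the preprint version of that paper distinguishes four cases and refers to \citet{sp2018} for three of them. In the remaining case, with finitely many nonzero weights, it uses Cram\'er's theorem, subsequences and a comparison of zeros of polynomials. The family of possible limits goes back to \citet{sevastyanov}. \citet{np} derive it from hypercontractivity, the theorems of Montel and Hurwitz, and a lemma on limits of entire functions. They also give a cumulant criterion for limits with finitely many weights. \citet{bknp} cut the sum at a slowly growing index, and then treat the first part in $L^2$ and the second by Lindeberg's theorem. Both papers allow weights of either sign, and the latter also treats vectors. \citet{wx} obtain the family for a two-sample statistic without normality.

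The proof given here never separates the normal part of the limit from the $\chi^2$ part. Since the variance is fixed at one, the normal part disappears from the formula for the cumulants, and only the power sums of the weights of order $k\ge3$ remain. So it suffices to show that the weights converge if and only if these power sums do, which takes a few lines. Beyond the textbook method of moments we need no probabilistic limit theorem, and there are no case distinctions, moving cut-offs, subsequences or arguments from complex analysis.

The ingredients are known, and our contribution is the short route through them. The cumulant formula is classical, see \citet{mp} or \citet[Section~2.2]{np}. Convergence of power sums of order $k\geq 3$, with the second power sum accounting for a Gaussian parameter, is used by \citet[Section~6]{ov} for invariant measures on Hermitian matrices. Their estimate (6.19) is a tail bound of the same kind as ours. Reading off the largest of several numbers from high power sums is the idea behind the root-finding methods of Bernoulli and Graeffe. For the trace estimators we use the blocking device of \citet[Section~5]{hoeffding} and the usual variance decomposition for incomplete U-statistics, see \citet{blom}.

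Section~\ref{mod} fixes the model. Section~\ref{test} states the limit theorem and then the two companion results. After a brief conclusion, the appendix contains all proofs. The proof of the limit theorem comes first and uses none of the others.

\section{Statistical Model and Hypotheses}\label{mod}

The model is that of \citet{sp2022}. We observe independent vectors
\[
\vX_{i,j}\sim\mathcal N_{d_i}(\vmu_i,\vSigma_i),\qquad j=1,\dots,n_i,\quad i=1,\dots,a,
\]
with positive definite $\vSigma_i$. Put $N=\sum_i n_i$, $D=\sum_i d_i$ and $n_{\min}=\min_i n_i$. Let $\vmu\in\R^D$ and $\overline\vX\in\R^D$ be the stacked vectors of the expectations and of the group means. For a symmetric idempotent matrix $\vT\in\R^{D\times D}$, $\vT\ne\vnull$, the null hypothesis is $\mathcal H_0:\vT\vmu=\vnull$.

All these quantities may depend on $N$, and limits are taken as $N\to\infty$. \citet{sp2022} consider three frameworks, in which $n_{\min}$ diverges together with $\max_i d_i$, with $a$, or with both. We need not distinguish them. Theorems~\ref{main} and~\ref{pearson} hold for every sequence of designs, and the only condition on the design in Theorem~\ref{plugin} is $n_{\min}\to\infty$.

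\section{Test statistics and their asymptotics}\label{test}

Let $\vV_N=\bigoplus_{i=1}^a\frac N{n_i}\vSigma_i$, and let $\lambda_1\ge\dots\ge\lambda_D\ge0$ be the eigenvalues of $\vM=\vT\vV_N\vT\neq\vnull$. The quadratic form, its standardization and the standardized eigenvalues are
\[
Q_N=N\,\overline\vX^\top\vT\,\overline\vX,\qquad
\widetilde W_N=\frac{Q_N-\tr(\vM)}{\sqrt{2\tr(\vM^2)}},\qquad
\beta_s=\frac{\lambda_s}{\sqrt{\tr(\vM^2)}},
\]
with $\beta_s=0$ for $s>D$.

One family of distributions contains both the statistic and its limits. Let $\cB$ be the set of sequences $x_1\ge x_2\ge\dots\ge0$ with $\sum_s x_s^2\le1$. For $x\in\cB$ define
\[
L(x)=\sum_{s=1}^\infty x_s\frac{C_s-1}{\sqrt2}+\Big(1-\sum_{s=1}^\infty x_s^2\Big)^{1/2}Z
\qquad\text{and}\qquad
p_k(x)=\sum_{s=1}^\infty x_s^k\in[0,1],\quad k\ge2,
\]
where $Z\sim\mathcal N(0,1)$ and $C_1,C_2,\ldots\sim\chi^2_1$ are independent. The random series converges in $L^2$, as its terms are orthogonal with variances $x_s^2$.

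Under $\mathcal H_0$, the form $Q_N$ is the squared length of $\sqrt N\,\vT\overline\vX\sim\mathcal N_D(\vnull,\vM)$. Passing to an orthonormal eigenbasis of $\vM$ gives $Q_N\stackrel{\mathcal D}=\sum_s\lambda_sC_s$. Since $\sum_s\beta_s^2=1$, this means
\begin{equation}\label{rep}
\widetilde W_N\stackrel{\mathcal D}=L(\beta),\qquad \beta=(\beta_s)_s\in\cB .
\end{equation}

\begin{theorem}\label{main}
Let $b\in\cB$. Under $\mathcal H_0$ the following are equivalent:
\begin{itemize}
\item[(i)] $\widetilde W_N$ converges in distribution to $L(b)$;
\item[(ii)] $p_k(\beta)\to p_k(b)$ for every integer $k\ge3$;
\item[(iii)] $\beta_s\to b_s$ for every $s\in\N$.
\end{itemize}
\end{theorem}

\begin{remark}\phantom{1}
\begin{itemize}
\item[1)] The equivalence of (i) and (iii) is part a) of Theorem~3.1 in \citet{sp2022}, where $r=\#\{s:b_s\ne0\}$ may be zero, finite or infinite. Their part b) is the implication from (iii) to (i) for $\sum_sb_s^2=1$, so we obtain its converse as well.
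\item[2)] Assuming $b\in\cB$ loses nothing. A coordinatewise limit of $\beta$ lies in $\cB$ by Fatou's lemma, and the limit in (i) is defined only if $\sum_sb_s^2\le1$.
\item[3)] Condition (ii) involves only traces, since $p_k(\beta)=\tr(\vM^k)/\tr^{k/2}(\vM^2)$.
\end{itemize}
\end{remark}

In applications $\tr(\vM^k)$ must be estimated for $k=1,2,3$. The estimators of \citet{sp2022} can be described together. Assume $n_{\min}\ge2k$, and let $\vell$ be an array that lists $2k$ distinct subjects $\ell_{1,i},\dots,\ell_{2k,i}$ from each group $i$. With the groups stacked as before, put
\[
\vY_j=\vT\Big(\sqrt{\tfrac N{2n_i}}\,\big(\vX_{i,\ell_{2j-1,i}}-\vX_{i,\ell_{2j,i}}\big)\Big)_{i=1}^a,
\qquad
h_k(\vell)=\tr\big(\vY_1\vY_1^\top\cdots\vY_k\vY_k^\top\big).
\]
The array is drawn independently of the data $\vX$ by one of two rules.
\begin{itemize}
\item[(A)] Draw $2k$ indices uniformly without replacement, independently in each group. Optionally, put each pair $\ell_{2j-1,i},\ell_{2j,i}$ in increasing order, as \citet{sp2022} do for $A_1$ and $A_2$.
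\item[(B)] Given a permutation $\pi_i$ of $\{1,\dots,n_i\}$ for each group, draw $u_1,\dots,u_{2k}$ uniformly without replacement from $\{1,\dots,n_{\min}\}$ and set $\ell_{j,i}=\pi_i(u_j)$.
\end{itemize}
Let $U=\E(h_k(\vell)\mid\vX)$ be the mean of $h_k$ over all possible draws, and let $U^\star(\Upsilon)$ be its mean over $\Upsilon$ independent draws. Under rule (A) these are the estimators $A_k$ and $A_k^\star(\Upsilon)$. Under rule (B), averaging $U$ or $U^\star(\Upsilon_2)$ over $\Upsilon_1$ choices of $(\pi_1,\dots,\pi_a)$ gives $B_k(\Upsilon_1)$ or $B_k^\star(\Upsilon_1,\Upsilon_2)$. The permutations are uniform and independent of each other, of the $u_j$ and of the data. For a common notation we put $\Upsilon=\infty$ for $A_k$ and $B_k$, and $\Upsilon=\max(\Upsilon_1,\Upsilon_2)$ for $B_k^\star$.

\begin{lemma}\label{est}
Let $k\in\{1,2,3\}$, and let $\widehat\theta_k$ be any of $A_k$, $A_k^\star$, $B_k$, $B_k^\star$. With $(c_1,c_2,c_3)=(2,9,225)$ we have, for every $\vmu$,
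\[
\E(\widehat\theta_k)=\tr(\vM^k),\qquad
\Var(\widehat\theta_k)\le c_k\Big(\frac1{\lfloor n_{\min}/(2k)\rfloor}+\frac1\Upsilon\Big)\tr^k(\vM^2).
\]
\end{lemma}

This bound carries Theorem~\ref{main} over to the test statistic $W_N=(Q_N-\widehat\theta_1)/(2\widehat\theta_2)^{1/2}$.

\begin{theorem}\label{plugin}
Suppose that $n_{\min}\to\infty$, and that $\Upsilon\to\infty$ for each subsampling estimator used. Then $W_N-\widetilde W_N\to0$ in probability under $\mathcal H_0$. In particular, Theorem~\ref{main} holds with $W_N$ in place of $\widetilde W_N$.
\end{theorem}

\begin{remark}\phantom{1}
\begin{itemize}
\item[1)] This contains Theorem~3.2 of \citet{sp2022} and its version for $B_k$ and $B_k^\star$. Their product conditions for $A_k$ and $A_k^\star$, which amount to $\sum_i1/n_i\to0$, are not needed.
\item[2)] The error of $\widehat\theta_1$ has to be small compared with $\tr^{1/2}(\vM^2)$. The proof in \citet{sp2022} appeals at this point to ratio-consistency, which only makes it small compared with $\tr(\vM)$. Lemma~\ref{est} gives the required scale.
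\end{itemize}
\end{remark}

Critical values are taken from the Pearson approximation $K_{f_P}$, where $K_f=(\chi^2_f-f)/\sqrt{2f}$ and $f_P=\tr^3(\vM^2)/\tr^2(\vM^3)=p_3(\beta)^{-2}$. The link between $f_P$ and $\beta_1$ is due to \citet{pEB}. Our argument for Theorem~\ref{main} also yields Theorem~3.3 of \citet{sp2022}.

\begin{theorem}\label{pearson}
The variable $K_{f_P}$ converges in distribution
\begin{itemize}
\item[a)] to $Z$ if and only if $\beta_1\to0$,
\item[b)] to $(C_1-1)/\sqrt2$ if and only if $\beta_1\to1$.
\end{itemize}
\end{theorem}

\section{Conclusion}

The limit theorem for $\widetilde W_N$ reduces to a fact about sequences: in $\cB$, coordinatewise convergence is the same as convergence of the power sums of order at least three. The second power sum may drop in the limit, and the amount lost is the variance of the normal component. This gives both directions of the theorem for all weight sequences at once. One further variance bound covers all the trace estimators, for any number of groups. Normality of the observations enters through \eqref{rep} and the moments of $h_k$. Other distributions would require an additional approximation step, such as that of \citet{wx} for two samples.

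\section{Appendix}

\subsection{The method of moments}

We use the following standard result, see \citet[Theorems~30.1 and~30.2 and the corollary to Theorem~25.12]{billingsley}.
\begin{itemize}
\item[(M)] \emph{Suppose that $\E e^{\delta|Y|}<\infty$ and $\sup_N\E e^{\delta|Y_N|}<\infty$ for some $\delta>0$. Then $Y_N\to Y$ in distribution if and only if $\E Y_N^k\to\E Y^k$ for every $k\in\N$.}
\end{itemize}
The first $k$ moments and the first $k$ cumulants are polynomials in each other, so (M) also holds with cumulants in place of moments.

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{(i)$\Leftrightarrow$(ii).} For $|t|<1$ we have
\[
\log\E e^{t(C_1-1)/2}=-\frac{t+\log(1-t)}2=\sum_{k\ge2}\frac{t^k}{2k}.
\]
Let $x\in\cB$ have finitely many nonzero terms. Apply this formula to each $tx_s$, sum over $s$, and add the contribution $(1-p_2(x))t^2/4$ of $Z$. Then $p_2(x)$ cancels, and
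\begin{equation}\label{cgf}
\log\E e^{tL(x)/\sqrt2}=\frac{t^2}4+\sum_{k\ge3}p_k(x)\frac{t^k}{2k}.
\end{equation}
As $0\le p_k\le1$, the right side is bounded uniformly in $x$ for each such $t$. For $|t|<1/2$ the identity extends to every $x\in\cB$. Indeed, for $x^{(n)}=(x_1,\dots,x_n,0,\dots)$ we have $p_k(x^{(n)})\to p_k(x)$ and $L(x^{(n)})\to L(x)$ in $L^2$, and the variables $e^{tL(x^{(n)})/\sqrt2}$ are uniformly integrable by \eqref{cgf} at $2t$.

So the variables $L(x)$ have a uniformly bounded exponential moment as required in (M). Their cumulants are $0$, $1$ and $2^{k/2-1}(k-1)!\,p_k(x)$ for $k\ge3$. The equivalence follows from \eqref{rep} and (M).

\medskip\noindent
\emph{(iii)$\Rightarrow$(ii).} Since $s\beta_s^2\le\beta_1^2+\dots+\beta_s^2\le1$, we have $\beta_s^k\le s^{-3/2}$ for $k\ge3$. Dominated convergence gives (ii).

\medskip\noindent
\emph{(ii)$\Rightarrow$(iii).} For $x\in\cB$, $k\ge3$ and $s\ge m$ we have $x_s^k\le x_m^{k-2}x_s^2$, and hence
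\begin{equation}\label{sandwich}
x_m^k\;\le\;\sum_{s\ge m}x_s^k\;\le\;x_m^{k-2}.
\end{equation}
Assume inductively that $\beta_s\to b_s$ for all $s<m$, which is no condition for $m=1$. Subtracting these terms from (ii) gives $\sum_{s\ge m}\beta_s^k\to\sum_{s\ge m}b_s^k$. By \eqref{sandwich} for $\beta$ and for $b$,
\[
b_m^{k/(k-2)}\le\liminf_{N\to\infty}\beta_m\le\limsup_{N\to\infty}\beta_m\le b_m^{(k-2)/k}\qquad\text{for every }k\ge3 .
\]
Letting $k\to\infty$ shows that $\beta_m\to b_m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{est}]
For a fixed array, $\vY_1,\dots,\vY_k$ are independent with distribution $\mathcal N_D(\vnull,\vM)$. So $h_k$ has mean $\theta=\tr(\vM^k)$, and its variance $v$ does not depend on the array. For $k=1$ we have $v=2\tr(\vM^2)$. For $k\ge2$, the kernel is a product of $k$ factors, each distributed as $\vY_1^\top\vY_2$. Put $\gamma_k=\E C_1^k$, so that $\gamma_2=3$ and $\gamma_3=15$. H\"older's inequality, conditioning on $\vY_1$, and Minkowski's inequality give
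\[
v\le\E(\vY_1^\top\vY_2)^{2k}=\gamma_k\,\E(\vY_1^\top\vM\vY_1)^k
=\gamma_k\,\E\Big(\sum_s\lambda_s^2C_s\Big)^k\le\gamma_k^2\tr^k(\vM^2).
\]
Thus $v\le c_k\tr^k(\vM^2)$ for $k=1,2,3$.

Let $q=\lfloor n_{\min}/(2k)\rfloor$. Under rule (A), or rule (B) with fixed permutations, draw $2kq$ indices without replacement instead of $2k$. Cut them into $q$ consecutive blocks and form an array from each block as the rule prescribes. Each of the $q$ arrays is distributed as $\vell$, and no two share a subject. Let $H$ be the mean of $h_k$ over these arrays. Given the arrays, its $q$ terms are independent, so $\E H=\theta$ and $\Var(H)=v/q$. Since $U=\E(H\mid\vX)$, we get
\[
\E U=\theta,\qquad\Var(U)\le v/q .
\]
Given $\vX$, the statistic $U^\star(\Upsilon)$ is a mean of $\Upsilon$ independent terms with expectation $U$. It is therefore unbiased, and
\[
\Var(U^\star(\Upsilon))=\Var(U)+\frac{\E\Var(h_k(\vell)\mid\vX)}\Upsilon\le\frac vq+\frac v\Upsilon .
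\]
This settles $A_k$ and $A_k^\star$.

Under rule (B), neither $\theta$ nor these bounds depend on the permutations. By convexity of the square, the bounds are preserved when we average over permutations. This settles $B_k$, and also $B_k^\star$ with $\Upsilon=\Upsilon_2$. Finally, for each draw of the $u_j$, the $\Upsilon_1$ choices of permutations produce independent arrays following rule (A) without sorting. Hence $B_k^\star$ is also an average of $\Upsilon_2$ estimators of type $A_k^\star(\Upsilon_1)$, which gives the bound with $\Upsilon=\Upsilon_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{plugin}]
By Lemma~\ref{est} and Chebyshev's inequality,
\[
R_N=\frac{\widehat\theta_1-\tr(\vM)}{\sqrt{2\tr(\vM^2)}}\to0
\qquad\text{and}\qquad
S_N=\frac{\widehat\theta_2}{\tr(\vM^2)}\to1
\]
in probability. We have $W_N=(\widetilde W_N-R_N)/\sqrt{S_N}$, and $\widetilde W_N$ is bounded in probability because $\E\widetilde W_N^2=1$. Hence $W_N-\widetilde W_N\to0$ in probability, and the last claim follows from Slutsky's theorem.
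\end{proof}

\begin{proof}[Proof of Theorem~\ref{pearson}]
Put $\rho=p_3(\beta)=f_P^{-1/2}\in(0,1]$. For $|t|<1$,
\[
\log\E e^{tK_{f_P}/\sqrt2}=-\frac{\rho t+\log(1-\rho t)}{2\rho^2}=\frac{t^2}4+\sum_{k\ge3}\rho^{k-2}\frac{t^k}{2k}.
\]
This is \eqref{cgf} with $\rho^{k-2}$ in place of $p_k(x)$. The corresponding coefficients all equal $0$ for $Z$, and all equal $1$ for $(C_1-1)/\sqrt2$. By (M), the two convergences are therefore equivalent to $\rho\to0$ and $\rho\to1$, respectively. Both claims follow, since \eqref{sandwich} with $m=1$ and $k=3$ reads $\beta_1^3\le\rho\le\beta_1$.
\end{proof}

\end{document}
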